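# A Short Proof of the Phase Transition Bounds for Controlled Random QBFs, with a Correction for the Multi-component Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Amendola, Ricca and Truszczynski bounded the phase transition region of their controlled model of random QBFs by the thresholds of random $(k-1)$-CNF formulas. We derive their theorem, for every $k\ge2$, from one two-sided inequality. The underlying comparisons are theirs, so the gain is in economy rather than in method. The same argument covers any fixed number of components and gives explicit bounds for their generalized controlled model.

We also examine the claim, in their 2018 preprint, that the transition region does not depend on the number of components. For the controlled model it is true when $k=2,3$. Using the recently proved satisfiability conjecture, we show that it is false for every $k\ge4$. It is also false for the Chen-Interian model with at least one universal and at least three existential literals per clause.

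## 1 Introduction

Random formulas are a standard source of test instances for solvers, and the hard instances tend to lie where the probability of satisfiability falls from 1 to 0. For random $k$-CNF formulas this happens at a single ratio of clauses to variables. The case $k=2$ is classical [6], and Ding, Sly and Sun [10] settled all large $k$. Carenini [4] proved the statement for every $k\ge3$ in 2026, and a second proof appears in [13] (see [12] for an exposition).

Less is known about quantified boolean formulas (QBFs). Chen and Interian [5] introduced a model of random $\forall\exists$-formulas. Creignou et al. [8] located the threshold for clauses with one universal and two existential literals. Amendola, Ricca and Truszczynski [2] proposed the *controlled* model, in which each universal literal occurs exactly once. They also proposed *multi-component* models, whose matrices are disjunctions of $t$ random CNF formulas. Their main bound, Theorem 3.1 of [2], places the transition of the controlled model between $\rho_l(k-1)/2$ and $\rho_u(k-1)$, in the notation recalled below.

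In this paper we first prove that theorem in full, in a few lines and from the definitions alone. The proof dispenses with the family of restricted formulas used in [2], and replaces its two separate limit arguments by one inequality. The simplification is modest. The original proof, the only one we know, is already elementary. Its two comparisons, deleting the universal literals and fixing the universal variables, are also the ones we use, and they occur earlier in [8, Proposition 4.1]. We do not claim a conceptually different proof.

Second, we consider Theorems 3.3 and 3.4 of [2], which assert that the multi-component QBF models have the same transition region for every $t$. No proof of these at full strength is possible, because they are false as stated. We determine exactly for which $k$ the second one holds. This part takes more work, and the short proof does not depend on it. All references to [2] are to the arXiv version of February 2018.

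## 2 Preliminaries

A *$k$-clause* is a disjunction of $k$ literals over distinct variables. Random clauses are uniform and independent, and repetitions are allowed. We write *whp* for "with probability tending to 1", and we put $\sup\emptyset=0$.

### 2.1 The fixed-length clause model

Let $p(k,n,m)$ be the probability that $m$ random $k$-clauses over $n$ variables are jointly satisfiable. It is nonincreasing in $m$. Define
$$\rho_l(k)=\sup\{\rho>0: p(k,n,\lfloor\rho n\rfloor)\to1\},\qquad \rho_u(k)=\inf\{\rho>0: p(k,n,\lfloor\rho n\rfloor)\to0\}.$$

The following results are needed only for Section 3.2.

* **(F1)** We have $\rho_l(2)=\rho_u(2)=1$. At any fixed ratio above 1, a random 2-CNF formula whp contains an unsatisfiable subformula with $o(\sqrt n)$ clauses, namely a snake of Chvátal and Reed [6].
* **(F2)** For every $k\ge3$, we have $0<\rho_l(k)=\rho_u(k)<\infty$ [4, 13]. For large $k$ this was proved in [10].

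### 2.2 The QBF models

We consider QBFs $\forall X\exists Y F$, where $X=\{x_1,\dots,x_A\}$ and $|Y|=E$. The *$Y$-part* of a clause consists of its literals over $Y$.

In the *controlled model*,
$$F=\bigwedge_{i=1}^{A}(x_i\vee C_i)\wedge(\neg x_i\vee D_i),$$
where the $C_i$ and $D_i$ are random $(k-1)$-clauses over $Y$. Let $q^{ctd}(k,A,E)$ be the probability that the QBF is true. Let $\mu^{ctd}_l(k)$ be the supremum of the $\rho>0$ for which $q^{ctd}(k,\lfloor\rho E\rfloor,E)\to1$. Let $\mu_u^{ctd}(k)$ be the infimum of those for which it tends to 0.

In the *generalized controlled model*, with $1\le h<k$, each of the $2^h\binom Ah$ possible $h$-clauses over $X$ occurs once, extended by a random $(k-h)$-clause over $Y$. The case $h=1$ is the controlled model.

In the *Chen-Interian model*, $F$ has $m$ clauses, each joining a random $a$-clause over $X$ to a random $e$-clause over $Y$. Put $A=\lfloor rE\rfloor$ and $m=\lfloor\nu(A+E)\rfloor$. The thresholds $\nu_l(a,e;r)$ and $\nu_u(a,e;r)$ for the parameter $\nu$ are defined in the same way as above.

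The *$t$-component* version of a model has the matrix $F_1\vee\dots\vee F_t$, where the $F_i$ are independent copies of $F$ over the same $X$ and $Y$. We write $q_t$ for the probability that this QBF is true. The number $t$ is always fixed as $E\to\infty$.

## 3 Bounds on the phase transition

### 3.1 The controlled model

**Theorem 3.1** (Amendola, Ricca and Truszczynski [2]). *For every $k\ge2$,*
$$\mu_l^{ctd}(k)\ge\rho_l(k-1)/2\qquad\text{and}\qquad\mu_u^{ctd}(k)\le\rho_u(k-1).$$

*Proof.* We have
$$\exists Y\bigwedge_i(C_i\wedge D_i)\ \Longrightarrow\ \forall X\exists Y F\ \Longrightarrow\ \exists Y\bigwedge_i C_i ,$$
where the second implication sets every $x_i$ to false. Take probabilities with $A=\lfloor\rho E\rfloor$. Since $2A\le\lfloor2\rho E\rfloor$,
$$p(k-1,E,\lfloor2\rho E\rfloor)\ \le\ q^{ctd}(k,\lfloor\rho E\rfloor,E)\ \le\ p(k-1,E,\lfloor\rho E\rfloor).$$
The middle term thus tends to 1 if $2\rho<\rho_l(k-1)$, and to 0 if $\rho>\rho_u(k-1)$. ∎

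The same two implications handle all $h$ and $t$ at once.

**Theorem 3.2.** *Fix $1\le h<k$, $t\ge1$ and $\rho>0$. In the $t$-component generalized controlled model with $A=\lfloor\rho E^{1/h}\rfloor$,*
$$q_t\to1\ \text{ if }\ (2\rho)^h<h!\,\rho_l(k-h),\qquad q_t\to0\ \text{ if }\ \rho^h>h!\,\rho_u(k-h).$$

*Proof.* Let $M=\binom Ah$. The QBF is true if the $2^hM$ $Y$-parts of $F_1$ are jointly satisfiable. Setting every $x_i$ to false leaves $M$ random $Y$-parts in each component. If the QBF is true, one of these $t$ formulas is satisfiable. Hence
$$p(k-h,E,2^hM)\le q_t\le t\,p(k-h,E,M).$$
The claim follows because $M/E\to\rho^h/h!$. ∎

For $t=1$, this is an explicit form of the theorem on the generalized model in the appendix of [2]. For $h=1$, it shows that the numerical bounds of Theorem 3.1 hold for every fixed $t$.

### 3.2 The multi-component models

Theorem 3.4 of [2] asserts more: for every $t$, $q_t\to1$ when $\rho<\mu_l^{ctd}(k)$, and $q_t\to0$ when $\rho>\mu_u^{ctd}(k)$. Theorem 3.3 of [2] is the analogue for the Chen-Interian model.

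Both proofs use the identity $q_t=1-(1-q_1)^t$. Only the inequality $\ge$ is justified, because a universal quantifier does not distribute over a disjunction. The assertions $q_t\to1$ remain valid, since $q_t\ge q_1$. For the assertions $q_t\to0$ we have the following result.

**Theorem 3.3.**

1. *In the controlled model with $k\in\{2,3\}$, $q_t\to0$ for every $t$ and every $\rho>\mu_u^{ctd}(k)$.*
2. *In the controlled model with any $k\ge4$, there are $t$ and $\rho>\mu_u^{ctd}(k)$ for which $q_t\to1$.*
3. *In the Chen-Interian model with any $a\ge1$, $e\ge3$ and $r>0$, there are $t$ and $\nu>\nu_u(a,e;r)$ for which $q_t\to1$.*

For an assignment $I$ to $X$, let $F|_I$ consist of the $Y$-parts of the clauses whose $X$-literals are all false under $I$. We show that with many components a search over $I$ gains almost nothing over a fixed $I$, whereas with one component it gains a constant factor.

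A set of variables *spans* a clause if it contains all variables of that clause. A formula over $n$ variables is *$\delta$-sparse* if every nonempty set $U$ of at most $\delta n$ variables spans fewer than $|U|$ distinct clauses. The next lemma is proved in the Appendix.

**Lemma 3.1.** *Let $k\ge3$, $0<\rho<\rho_l(k)$ and $R>0$. There are $\delta,c>0$ such that a formula of $m$ random $k$-clauses over $n$ variables has the following properties.*

* *(a) If $m\le Rn$, it is whp $\delta$-sparse.*
* *(b) If $m\le\rho n$ and $n$ is large, the probability that it is both $\delta$-sparse and unsatisfiable is at most $\exp(-cn)$.*

**Lemma 3.2.** *For all sufficiently large fixed $t$, we have $q_t\to1$ in each of the following cases:*

* *the controlled model with $k\ge4$ and $0<\rho<\rho_l(k-1)$;*
* *the Chen-Interian model with $e\ge3$ and $0<(1+r)\nu<2^a\rho_l(e)$.*

*Proof.* By Lemma 3.1(a), whp the $Y$-parts of each component form a $\delta$-sparse formula. Then every $F_i|_I$ is $\delta$-sparse too.

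Fix $I$. The formulas $F_1|_I,\dots,F_t|_I$ are independent. In the first case each consists of $A$ random clauses. In the second, each consists of a $\mathrm{Bin}(m,2^{-a})$ number of random clauses. Except with exponentially small probability, that number is at most $\rho'E$ for some fixed $\rho'<\rho_l(e)$.

By Lemma 3.1(b), each $F_i|_I$ is therefore $\delta$-sparse and unsatisfiable with probability at most $\exp(-c'E)$, where $c'>0$ does not depend on $t$. A union bound over $I$ gives
$$1-q_t\le o(1)+2^A\exp(-c'tE).$$
Since $A=O(E)$, this tends to 0 for large $t$. ∎

The first half of the next lemma uses the clause selection rule of Dani, Díaz, Hayes and Moore [9, Theorem 5].

**Lemma 3.3.** *For $k\ge4$, $\mu_u^{ctd}(k)<\rho_u(k-1)$. For $a\ge1$, $e\ge3$ and $r>0$, $(1+r)\nu_u(a,e;r)<2^a\rho_u(e)$.*

*Proof.* Put $\ell=k-1$ and $b=1-1/(2\ell^2)$, and fix $Y'\subseteq Y$ of size $\lfloor bE\rfloor$. Choose $I$ so that it keeps a clause over $Y'$ from each pair $C_i,D_i$ that contains one, preferring $C_i$. A pair contains one with probability tending to
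$$1-(1-b^\ell)^2\ge1-1/(4\ell^2)>b.$$
The clauses so kept are independent and uniform over $Y'$. Whp their number divided by $|Y'|$ exceeds $\rho$ by a constant factor greater than 1. Thus the QBF is whp false for some $\rho<\rho_u(\ell)$.

For the second claim, put $\alpha=(1+r)\nu$, so that $m/E\to\alpha$. Mark a random $X$-literal in each clause. Whp $(\alpha\exp(-\alpha/r)+o(1))E$ variables have exactly one marked occurrence. Choose $I$, looking only at marked literals, to falsify at least half of the marked occurrences of each variable. The unmarked signs are still independent and uniform, so whp $F|_I$ has at least
$$2^{-a}\bigl(\alpha+\alpha\exp(-\alpha/r)-o(1)\bigr)E$$
clauses. These clauses are independent and uniform over $Y$. For $\alpha$ slightly below $2^a\rho_u(e)$, the coefficient of $E$ exceeds $\rho_u(e)$, so the QBF is whp false. ∎

*Proof of Theorem 3.3.* Parts 2 and 3 follow from Lemmas 3.2 and 3.3 together with (F2).

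For $k=2$, linearly many random unit clauses whp include a complementary pair. So $\rho_u(1)=0$, and Theorem 3.2 gives $q_t\to0$ for all $\rho>0$.

For $k=3$, Theorem 3.1 and (F1) give $\mu_u^{ctd}(3)\ge1/2$. Let $\rho>1/2$. By (F1), whp each component has a set of $o(\sqrt E)$ clauses whose $Y$-parts are jointly unsatisfiable. In each component choose a smallest such set at random. By symmetry, given their sizes, these sets occupy independent uniformly random sets of positions among the $2A$ available. Whp no universal variable occurs twice among all the chosen clauses. A single $I$ then falsifies all their $X$-literals, and the QBF is false. (Compare the pure snakes of [8].) ∎

## 4 Conclusions

The bounds of [2] for the controlled model follow from one two-sided inequality, which extends to every fixed number of components. Neither bound can be improved simultaneously for all $k$ and $t$. The lower bound is attained for $k=3$. For each $k\ge4$, the upper bound is approached as $t$ grows, although it is not attained at $t=1$. We leave open the exact transition for $k\ge4$ and a given $t$.

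## Appendix: Proof of Lemma 3.1

Scott and Sorkin [14] described the rare unsatisfiable formulas below the pure literal threshold. We need an estimate that holds up to $\rho_l(k)$. We eliminate variables one at a time and trade the shortened clauses for unit clauses and $k$-clauses. An isoperimetric inequality then shows that each elimination raises the probability of being sparse and unsatisfiable by a definite factor.

Trading short clauses for long ones is an idea from [11, 1, 13]; see [12, Lemma 3.1]. The use of isoperimetry for thresholds follows [15, 16], and the sparsity count is standard [7].

### An isoperimetric inequality

Let $J$ be the Gaussian isoperimetric function, that is, the normal density composed with the normal quantile function. It is concave, vanishes at 0 and 1, and satisfies $JJ''=-1$ on $(0,1)$. On $(0,1/2]$ it is increasing and $J(x)=\Omega(x\sqrt{\ln(1/x)})$.

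The following is a one-sided form of Bobkov's inequality [3]; compare [16].

**Lemma A.1.** *Let $\omega\in\{0,1\}^N$ have independent coordinates, each equal to 1 with probability $\pi\in(0,1)$. Let $\omega^i$ be $\omega$ with coordinate $i$ set to 1, and put $\kappa=2\pi/(1-\pi)$. For every $\varphi:\{0,1\}^N\to[0,1]$,*
$$J(\mathbb E\varphi)\le\mathbb E\sqrt{J(\varphi(\omega))^2+\kappa\sum_i(\varphi(\omega^i)-\varphi(\omega))^2}.$$

*Proof.* Let $N=1$, $a=\varphi(0)$ and $b=\varphi(1)$. We may assume $a\ne b$. Put
$$\psi(z)=J(a+z(b-a)),\qquad \tau(z)=\min\{z/\pi,\ (1-z)/(1-\pi)\}.$$
Concavity gives $\psi(z)\ge\tau(z)\psi(\pi)$. Since $-\psi''=(b-a)^2/\psi$, the error formula for linear interpolation gives
$$0\le\psi(\pi)-(1-\pi)\psi(0)-\pi\psi(1)=\pi(1-\pi)\int_0^1\frac{\tau(z)(b-a)^2}{\psi(z)}\,dz\le\frac{\pi(1-\pi)(b-a)^2}{\psi(\pi)}.$$
Let $y=(\psi(\pi)-\pi\psi(1))/(1-\pi)$. Then
$$0\le y-\psi(0)\le\frac{\pi(b-a)^2}{\psi(\pi)},\qquad y+\psi(0)\le2y\le\frac{2\psi(\pi)}{1-\pi}.$$
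Multiplying gives $y^2\le J(a)^2+\kappa(b-a)^2$, which is the claim.

For $N>1$, let $a$ and $b$ be the means of $\varphi$ given $\omega_N=0$ and $\omega_N=1$. By induction and convexity of the Euclidean norm, the right side is at least $(1-\pi)\sqrt{J(a)^2+\kappa(b-a)^2}+\pi J(b)$. Now apply the case $N=1$. ∎

### Notation

Fix $\rho<\rho_1<\rho_l(k)$, and put
$$D=R+k\rho_1+1,\qquad\gamma=\ln(3/2),\qquad\varepsilon=\gamma/(kD),\qquad K=2D\varepsilon^{-k}.$$
We choose three small positive constants in order:

* $\delta<1$, as in Step 1;
* $\eta\le\delta/2$, with $\rho+K\eta\le\rho_1(1-\eta)$;
* $\sigma$, small enough for the estimates below.

Throughout, $n$ is large and $1\le L\le\sigma n$. We put $\theta=L/n$. Implicit constants and the positive constants $C_i,c_i$ do not depend on $n,m,j,L$ or $\sigma$. For part (b) we may assume $1\le m\le\rho n$.

At *stage* $j$, where $0\le j\le\eta n$, there are $n_j=n-j$ variables. Put $w_j=\delta n-j$ and $m_j=m+Kj$, so that $m_j\le\rho_1n_j$. Formulas are now sets of clauses of lengths $1$, $k-1$ and $k$.

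A formula is *tame* if every $U$ with $1\le|U|\le w_j$ spans at most $|U|$ clauses, and at most $|U|-1$ clauses of length $k$. It is *bad* if it is tame and unsatisfiable. For $k$-CNF formulas at stage 0, tame means $\delta$-sparse.

The random formula with *parameters* $(\lambda_1,\lambda_{k-1},\lambda_k)$ has independent Poisson numbers of random clauses of the three lengths, with these means. Steps 1 and 2 apply whenever $\lambda_1\le L+1$, $\lambda_{k-1}\le D$ and $\lambda_k\le Dn$.

### Step 1: Dense sets are small

Let $d(G)$ be the largest size of a set $U$ with $|U|\le w_j$ that spans at least $2|U|/3$ clauses of $G$.

A given set of $u$ variables spans at most $Dn(2u/n)^3$ clauses of length $k$ in expectation. By the Chernoff and union bounds, the probability that some set of size $u$ spans at least $3u/5$ of them is at most
$$\Bigl(\frac{en}{u}\Bigr)^u\Bigl(\frac{40eDu^2}{3n^2}\Bigr)^{3u/5}=\bigl(C_1(u/n)^{1/5}\bigr)^u .$$
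Choose $\delta$ with $C_1\delta^{1/5}\le1/e$. The sum over $1\le u\le\delta n$ then tends to 0. The same estimate holds for a fixed number $m\le Rn$ of clauses, which proves part (a).

For a suitable $C_2\ge1$, there are at most $C_2L$ shorter clauses, except with probability $e^{-L}$. Call $G$ *regular* if $d(G)\le15C_2L$. Since $2/3-1/15=3/5$, we obtain
$$\Pr(G\text{ is not regular})=O(e^{-L}).\tag{1}$$

### Step 2: Adding a clause

Let $G$ be tame and regular, and write $d=d(G)$. For small $\sigma$ we have $2d\le w_j$. The number of clauses spanned by a set is a supermodular function of that set.

Consider the sets $U$ of size at most $w_j$ that span exactly $|U|$ clauses. Each has size at most $d$. By supermodularity and tameness they are closed under union, so there is a largest one, $T$. A new clause of length less than $k$ destroys tameness exactly when $T$ spans it.

Next consider the sets $U$ with $3\le|U|\le w_j$ that span exactly $|U|-1$ clauses of length $k$. They also have size at most $d$. The union of two intersecting ones is again such a set, so the maximal ones are disjoint. Any union $W$ of maximal ones spans at least $2|W|/3$ clauses. Adding them one at a time therefore shows that their total size is at most $d$.

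Consequently, some set of at most $2d$ variables spans every clause whose addition destroys tameness.

For any formula $G$ and a random $i$-clause $C$, put
$$\Delta_i(G)=\Pr(G\wedge C\text{ is bad})-\mathbf 1[G\text{ is bad}].$$
This vanishes if $G$ is not tame. If $G$ is bad and regular, the preceding paragraphs give
$$-O(\theta^i)\le\Delta_i\le0.\tag{2}$$
If $G$ is tame, regular and satisfiable, then $\Delta_i\ge0$, and we claim that
$$D\Delta_{k-1}\le\gamma\Delta_1+K\Delta_k.\tag{3}$$

Let $B$ be the set of literals that are false in every solution of $G$, and put $f=|B|/(2n_j)$. The formula $G\wedge C$ is unsatisfiable exactly when all literals of $C$ lie in $B$. Thus $\Delta_1$ is the probability that a random literal lies in $B$ and is not over $T$.

A $(k-1)$-clause that makes $G$ bad contains such a literal and a second literal of $B$. Hence $\Delta_{k-1}\le kf\Delta_1$, which gives (3) when $f\le\varepsilon$. When $f>\varepsilon$, we have $\Delta_k\ge\varepsilon^k-o(1)-O(\theta)\ge\varepsilon^k/2$. Then $K\Delta_k\ge D$, and (3) holds again.

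The derivative of $\Pr(\text{bad})$ with respect to $\lambda_i$ is $\mathbb E\Delta_i$. Move the parameters linearly, in unit time, either by a bounded nonnegative vector or by $(\gamma,-D,K)$. By (1)–(3), the probability $P$ of being bad satisfies $P'\ge-O(\theta)P-O(e^{-L})$ along the way. Therefore
$$P_{\rm end}\ge(1-O(\theta))P_{\rm start}-O(e^{-L}).\tag{4}$$

### Step 3: Eliminating a variable

Let $u_j(\lambda)$ be the probability that the stage $j$ formula $G$ with parameters $(\lambda,0,m_j)$ is bad. By symmetry, $u_j(\lambda)+u_j'(\lambda)$ is the probability that $G\wedge y$ is bad, for a fixed variable $y$.

Let $G'$ be obtained from $G$ by setting $y$ to true and discarding the empty clause if it arises. Suppose that $G\wedge y$ is bad. Then $\neg y$ is not a clause of $G$, since otherwise $\{y\}$ would span two clauses. So $G'$ is unsatisfiable.

The formula $G'$ is also tame at stage $j+1$. Indeed, $U\cup\{y\}$ spans at least one more clause in $G\wedge y$ than $U$ spans in $G'$, and every $k$-clause of $G'$ belongs to $G$.

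Now $G'$ is the random formula with parameters
$$\bigl(\lambda(1-1/n_j),\ km_j/(2n_j),\ m_j(1-k/n_j)\bigr).$$
Use (4) to move these first to $(\lambda,D,m_j)$ and then to $(\lambda+\gamma,0,m_{j+1})$. For $0\le\lambda\le L$ and $j+1\le\eta n$, this gives
$$u_{j+1}(\lambda+\gamma)\ge(1-O(\theta))\bigl(u_j(\lambda)+u_j'(\lambda)\bigr)-O(e^{-L}).\tag{5}$$

### Step 4: The gain from a unit clause

Let $G$ have parameters $(0,0,m_j)$. Put
$$v=u_j(0),\qquad g=\mathbb E\bigl[f\cdot\mathbf 1[G\text{ is tame and satisfiable}]\bigr].$$
Since $m_j\le\rho_1n_j$ and $\rho_1<\rho_l(k)$, we have $v\le1/2$.

Add a Poisson number of unit clauses to $G$, with mean $\lambda\le L$. If $G$ is bad, each addition made while the formula is regular destroys badness with probability $O(\theta)$, by (2). All intermediate formulas are regular if the final one is. If $G$ is tame and satisfiable, a single unit clause preserves tameness, and so makes $G$ bad with probability $f$. With (1), this yields
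$$u_j(\lambda)\ge(1-O(\lambda\theta))\,v+\lambda e^{-\lambda}g-O(e^{-L}).\tag{6}$$

Each of the $N=2^k\binom{n_j}k$ possible clauses belongs to $G$ independently, with probability $\pi=1-e^{-m_j/N}$. Apply Lemma A.1 to the indicator of badness. Here $\kappa N=O(n)$, and the sum of squares equals $N|\Delta_k|$. For tame satisfiable $G$ we have $\Delta_k\le f^k\le f^2$. Using (1) and (2) for the other formulas, we get
$$J(v)\le O(\sqrt n)\,\mathbb E\sqrt{|\Delta_k|}\le O(\sqrt n)\,\bigl(g+\theta v+e^{-L}\bigr).\tag{7}$$

### Step 5: Iteration

Define
$$Z_j=\int_0^\infty u_j(\lambda+\gamma)e^{-\lambda}\,d\lambda=\frac32\int_\gamma^\infty u_j(\lambda)e^{-\lambda}\,d\lambda,\qquad V=\int_0^\infty u_j(\lambda)e^{-\lambda}\,d\lambda.$$
In these integrals the range $\lambda>L$ contributes $O(e^{-L})$. Integrating (6) over $[\gamma,L]$ gives $Z_j\ge v+c_1g-O(\theta v+e^{-L})$. In particular,
$$v\le2Z_j+O(e^{-L}).\tag{8}$$
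Write $\mathcal E=\theta Z_j+e^{-L}$. Combining the lower bound on $Z_j$ with (7) and (8) gives
$$Z_j-v\ge c_2J(v)/\sqrt n-O(\mathcal E).\tag{9}$$

Integrating (6) over $[0,\gamma]$ gives $V\ge\frac23Z_j+\frac13v-O(\mathcal E)$. Integration by parts gives $\int_0^\infty(u_j+u_j')e^{-\lambda}\,d\lambda=2V-v$. Hence (5) implies
$$Z_{j+1}\ge Z_j+\tfrac13(Z_j-v)-O(\mathcal E).\tag{10}$$

Let $s_j=\ln(2/Z_j)\ge\ln2$, and suppose that $s_j\le\sigma n/2$. Take $L=s_j+\ln n$, so that $\mathcal E=O(Z_j(s_j+\ln n)/n)$.

If $v<Z_j/2$, then $Z_j-v\ge Z_j/2$. Otherwise $J(v)\ge J(Z_j/2)=\Omega(Z_j\sqrt{s_j})$, and we use (9). In both cases (10) gives
$$Z_{j+1}\ge Z_j\bigl(1+c_3\sqrt{s_j/n}\bigr).$$
The error term is absorbed here because its ratio to $Z_j\sqrt{s_j/n}$ is $O(\sqrt\sigma+n^{-1/2}\ln n)$. Taking logarithms,
$$\sqrt{s_{j+1}}\le\sqrt{s_j}-c_4/\sqrt n .$$

So either $s_0>\sigma n/2$, or this inequality can be applied $\lfloor\eta n\rfloor$ times, giving $\sqrt{s_0}\ge c_4\lfloor\eta n\rfloor/\sqrt n$. In either case $Z_0$ is exponentially small in $n$. By (8) with $L=\sigma n$, so is $u_0(0)$.

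Finally, a Poisson variable of mean $m$ equals $m$ with probability $\Omega(n^{-1/2})$. Conditioning on that event proves part (b). ∎
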